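# Curvature Determines the Per-Level Sample Complexity of Diffusion Model Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaur et al. (2026a) train a separate score network at each of $K$ noise levels by stochastic gradient descent (SGD). Under a Polyak–Łojasiewicz (PL) condition, they bound the samples needed per level for total variation error $\epsilon$ by $\tilde O(\epsilon^{-4})$, and ask whether $\epsilon^{-2}$ is achievable. We determine how far this bound can be improved. The answer depends on a quantity that their assumptions leave free: the curvature $M$ of the map from parameters to score functions. For $M\ge1$, the optimal number of samples per level is $\tilde\Theta(\min\{M/\epsilon,\epsilon^{-2}\})$. The lower bound holds for every learner that outputs network parameters, for arbitrarily many levels, and already for Gaussian data and strongly convex losses. The batch schedule of Gaur et al. needs the square of this number. Thus their exponent $4$ is sharp for their optimizer, the exponent $2$ is optimal under their assumptions, and the exponent $1$ is optimal under bounded curvature. With light tails we obtain the rate for all $M\ge0$ in fixed dimension.

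## 1 Introduction

A diffusion model generates data by reversing a noising process, using an estimate of the score function at each of many noise levels. A standard analysis of its sample complexity first bounds the $L^2$ error of every score estimate. It then converts these errors into a total variation (TV) bound through Girsanov's theorem.

Gupta et al. (2024) obtained an $\tilde O(\epsilon^{-5})$ bound for empirical risk minimizers by a variant of this argument. Gaur et al. (2026a) replaced the minimizer by SGD, run separately at each level, and gave a bound of $\tilde O(\epsilon^{-4})$ samples per level. They left open whether $\tilde O(\epsilon^{-2})$ is possible.

The value $\epsilon^{-2}$ is the cost of estimating one score to accuracy $\epsilon$. This does not make it a lower bound for generation, because the sampler combines $K$ networks and their errors can cancel. We therefore study the following question.

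> *How few samples can each noise level be trained on, if only the generated distribution has to be accurate?*

| Reference | Training method | Unrestricted curvature | $M=1$ | $M=0$ |
|---|---|---|---|---|
| Gupta et al. (2024) | Empirical risk minimizer | $\tilde O(\epsilon^{-5})$ | | |
| Gaur et al. (2026a) | SGD, linearly growing batches | $\tilde O(\epsilon^{-4})$ | | |
| **This work** | SGD, linearly growing batches | $\tilde\Theta(\epsilon^{-4})$ | $\tilde\Theta(\epsilon^{-2})$ | $\tilde\Theta(1)$ |
| **This work** | Best learner | $\tilde\Theta(\epsilon^{-2})$ | $\tilde\Theta(\epsilon^{-1})$ | $\tilde\Theta(1)$ |

*Table 1: Samples per noise level. The last column assumes light tails and $K\gtrsim\epsilon^{-2}$.*

The mechanism is geometric. To first order, the sampler averages the trained networks. A network trained on $n$ samples fluctuates by about $n^{-1/2}$ along the surface of representable scores. Averaging removes these fluctuations, but the average of points on a curved surface lies off the surface, here by about $M/n$. We show that on a convex surface no training rule can remove this offset.

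Our contributions are as follows.

- **Lower bounds.** Theorem 1 applies to all learners, however the samples of different levels overlap. Theorem 2 shows that the optimizer of Gaur et al. needs $\Omega(\epsilon^{-4})$ samples under their assumptions.
- **Matching upper bounds.** Theorem 3 shows that SGD attains the lower bounds for data with a finite second moment and for nonconvex PL losses with non-isolated minimizers. The guarantee concerns the distribution generated after the networks have been frozen.

Fewer than $\epsilon^{-2}$ samples per level are possible because different levels use different data. The total must still be $\Omega(\epsilon^{-2})$. For bounded curvature we attain both limits at once, with $\tilde O(1/\epsilon)$ levels of $\tilde O(1/\epsilon)$ samples each.

**Related Works:** Gaur et al. (2026b) obtain $\tilde O(\epsilon^{-2})$ samples for one time-conditioned network, under a localized PL condition on the time-averaged loss. A per-level upper bound of $\tilde O(\epsilon^{-2})$ follows routinely from the SGD rate of Karimi et al. (2016) and the sampling bounds of Benton et al. (2024) or Li and Yan (2024). All these arguments pass through the $L^2$ score error, so they stop at $\epsilon^{-2}$. Oracle lower bounds for PL minimization (Masiha et al., 2026) concern the loss. They do not bound the TV error, since a large score error can be harmless (Khelifa et al., 2026).

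The closest sampling result is that of Wang and Zhang (2026). They show that a Schrödinger–Föllmer sampler with $n$ Monte Carlo points per step incurs TV error $O(1/n)$ from its inexact drift. Das et al. (2023) exploit related cancellation in Langevin sampling. In these works the drift noise is redrawn for each output and is averaged into the output law. Training noise is drawn only once, so we must bound the expected distance of a random law. Our Lemma 1 does this, and it contains the $\tilde O(d/K)$ discretization rate of Li and Yan (2024).

The underlying statistical effect is classical. Curvature causes a bias of order $1/n$ in nonlinear regression (Box, 1971). Bias limits one-shot averaging in distributed learning (Zhang et al., 2013; Shamir et al., 2014), and Dieuleveut et al. (2020) compute it for strongly convex SGD. Our lower bound combines this idea with a hypercube prior, as in Assouad's method.

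## 2 Preliminaries and Problem Formulation

Let $X_0\sim p_0$ on $\mathbb R^d$ and $X_t=e^{-t}X_0+\sigma_tZ$, where $Z\sim\mathcal N(0,I)$ and $\sigma_t^2=1-e^{-2t}$. Write $p_t$ for the law of $X_t$ and $s_t=\nabla\log p_t$.

A grid $0<t_0<\dots<t_K=T$ is *admissible* if $t_0\le1$, $T\ge t_0+1$, and every $h_k=t_k-t_{k-1}$ is at most $1$. The *logarithmic grid* is the one on which $\log(e^{2t_k}-1)$ is equally spaced.

We use the DDPM sampler (Ho et al., 2020), as in Algorithm 1 of Gaur et al. (2026a). With $\alpha_k=e^{-2h_k}$ and independent standard Gaussians $Y_K,Z_1,\dots,Z_K$, it iterates

$$Y_{k-1}=\alpha_k^{-1/2}\big(Y_k+(1-\alpha_k)\hat s_k(Y_k)\big)+\sqrt{1-\alpha_k}\,Z_k. \tag{1}$$

Let $\hat p$ be the law of $Y_0$ given the estimates $\hat s_1,\dots,\hat s_K$.

**Problem formulation:** Level $k$ has a score model $\{s^k_\theta:\theta\in\mathbb R^{P_k}\}$ and loss

$$\mathcal L_k(\theta)=\|s_\theta^k-s_{t_k}\|_{L^2(p_{t_k})}^2 .$$

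An *$n$-sample learner* outputs $\hat s_k=s^k_{\hat\theta_k}$ for each $k$. The parameter $\hat\theta_k$ is an arbitrary function of a shared random seed and of at most $n$ points from an i.i.d. sequence drawn from $p_0$. The index sets are chosen independently of the data and may overlap.

**Objective.** We seek the smallest $n$ for which $\mathbb E\,\mathrm{TV}(p_{t_0},\hat p)\le\epsilon$, where the expectation is over training.

By *SGD* we mean $\theta_{i+1}=\theta_i-\gamma g_i$, where $g_i$ averages gradient estimates over a fresh batch of size $b_i$, and the last iterate is returned. Gaur et al. use $b_i=\lceil\beta i\rceil$ for a fixed $\beta>0$. We call this the *linear schedule*.

## 3 Per-Level Sample Complexity of Diffusion Models

The first three assumptions collect the conditions used by Gaur et al. (2026a). Conditions on the model are imposed at every level.

**Assumption 1 (Second moment).** $\mathbb E\|X_0\|^2\le C_1$.

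**Assumption 2 (Smoothness, PL condition and approximation).** The loss $\mathcal L_k$ has an $L$-Lipschitz gradient, attains its minimum $\mathcal L_k^*\le\epsilon_{\rm approx}$, and satisfies $\frac12\|\nabla\mathcal L_k\|^2\ge\mu(\mathcal L_k-\mathcal L_k^*)$, where $0<\mu\le L$. The initial point satisfies $\mathcal L_k-\mathcal L_k^*\le f_{\max}$.

**Assumption 3 (Gradient noise).** At every $\theta$, one data point gives an unbiased estimate $g$ of $\nabla\mathcal L_k(\theta)$ with $\mathbb E\|g-\nabla\mathcal L_k(\theta)\|^2\le\nu^2$.

The next assumption defines curvature. The value $M=\infty$ imposes no condition, and $M=0$ means that the model is affine in its parameters.

**Assumption 4 (Curvature at most $M$).** The map $\theta\mapsto s_\theta^k\in L^2(p_{t_k})$ is twice continuously differentiable, and its second derivative has norm at most $M$ as a bilinear map.

The last assumption is needed only to go below $1/\epsilon$ samples.

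**Assumption 5 (Light tails).** For all $q\ge2$,

$$\|s_\theta^k-s^k_{\theta'}\|_{L^q(p_{t_k})}\le G\sqrt q\,\|\theta-\theta'\|,\qquad \|g-\nabla\mathcal L_k(\theta)\|_{L^q}\le\nu\sqrt q .$$

A *standard instance of size $P$* has Gaussian data in dimension $d=P+1$ and satisfies Assumptions 1–3 and 5 with

$$C_1=d+1,\quad\mu=1,\quad L=3,\quad f_{\max}=2,\quad\epsilon_{\rm approx}=0,\quad\nu^2=5P,\quad G=1 .$$

Below, $c$ and $C$ denote absolute constants, and $C'$ may depend on $L,\mu,G$. Their values may change from line to line. The notation $\tilde O$ hides such constants, dependence on $\beta$, and polylogarithmic factors in $K,d,C_1,f_{\max},\nu,1/t_0,1/\epsilon$.

**Theorem 1 (Lower Bound for All Learners).** *Let $P\ge1$ and $0<\epsilon\le10^{-4}$.*

*(i) For every $M\in[10^4\epsilon,\infty]$ there is a family of standard instances of size $P$, sharing one score model of curvature at most $M$, with the following property. On any admissible grid, an $n$-sample learner that achieves $\mathbb E\,\mathrm{TV}(p_{t_0},\hat p)\le\epsilon$ throughout the family must have*

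$$n\ge cP\min\{M/\epsilon,\ \epsilon^{-2}\}.$$

*(ii) There is such a family with curvature $0$ on which the learner must have $Kn\ge cP\epsilon^{-2}$.*

**Theorem 2 (Lower Bound for the Linear Schedule).** *Let $P\ge1$, $0<\epsilon\le c$ and $M\in(0,\infty]$. There is a standard instance of size $P$, with $p_0=\mathcal N(0,I)$ and curvature at most $M$, with the following property. If SGD with step size $\gamma$ and last batch size $b$ achieves $\mathbb E\,\mathrm{TV}(p_{t_0},\hat p)\le\epsilon$ on an admissible grid, then*

$$b\ge c\gamma^2P\min\{M/\epsilon,\ \epsilon^{-2}\}.$$

*For fixed $\gamma$ and $\beta$, the linear schedule therefore needs $n=\Omega(P^2\min\{M^2\epsilon^{-2},\epsilon^{-4}\})$.*

**Theorem 3 (Upper Bound).** *Suppose that Assumptions 1–4 hold and $\epsilon,t_0\in(0,1]$. Put $T=2+\log(\sqrt{C_1+d}/\epsilon)$ and $\ell=T+\log(K/t_0)$. Use the logarithmic grid with $K\ge C'd\ell^2/\epsilon$, and train the levels independently by SGD with $\gamma=1/L$. There are integers $m=\tilde O(1)$ and $b$ such that, if the last $2m$ batches have size at least $b$, then*

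$$\mathbb E\,\mathrm{TV}(p_{t_0},\hat p)\le\epsilon+C'\ell^2\sqrt{\epsilon_{\rm approx}} .$$

*(a) One can take $b=\tilde O\big(1+\nu^2\min\{(1+M)/\epsilon,\ \epsilon^{-2}\}\big)$.*

*(b) Under Assumption 5, one can take $b=\tilde O\big(1+\nu^2\big[1+\min\{M/\epsilon,\ \epsilon^{-2}\}+d/(K\epsilon^2)\big]\big)$.*

*Hence $n=\tilde O(b)$ suffices with constant batches, and $n=\tilde O(b^2)$ suffices with the linear schedule.*

On standard instances, with the grid of Theorem 3, the optimal per-level sample complexity is therefore

$$n^*=\tilde\Theta\big(\nu^2\min\{M/\epsilon,\ \epsilon^{-2}\}\big)\qquad\text{for }M\in[1,\infty],$$

and the linear schedule needs $\tilde\Theta((n^*)^2)$. For fixed $P$ and every $M\in[0,\infty]$,

$$n^*=\tilde\Theta\Big(1+\min\Big\{\frac M\epsilon,\frac1{\epsilon^2}\Big\}+\frac1{K\epsilon^2}\Big).$$

These statements give the last two rows of Table 1.

### Proof of Theorem 1

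**The instances.** For finite $M\ge0$ and $\theta\in\mathbb R^P$, define

$$\psi(\theta)=\frac{M\|\theta\|^2}{2\big(1+\sqrt{1+M^2\|\theta\|^2}\big)} .$$

For $M>0$ this equals $(\sqrt{1+M^2\|\theta\|^2}-1)/(2M)$. Differentiation gives

$$\|\nabla\psi\|\le\tfrac12,\qquad 0\preceq\nabla^2\psi\preceq\tfrac M2I,\qquad \psi\,\nabla^2\psi\preceq\tfrac14I,$$

and the definition gives

$$\tfrac15\min\{M\|\theta\|^2,\|\theta\|\}\le\psi(\theta)\le\tfrac14M\|\theta\|^2. \tag{2}$$

Fix $r\in[0,1]$ with $Mr\le1$. For $\omega\in\{\pm P^{-1/2}\}^P$, let $p_0=\mathcal N((r\omega,0),I_{P+1})$, so that $s_t(x)=-x+(e^{-t}r\omega,0)$. The model is

$$s_\theta^k(x)=-x+\big(\theta,\ \psi(\theta)-\psi_k\big),\qquad\psi_k=\psi(e^{-t_k}r\omega). \tag{3}$$

It does not depend on $\omega$, because $\psi$ is radial. Its curvature is at most $M$, and it is $\sqrt5/2$-Lipschitz in $\theta$ at every $x$.

The loss $\mathcal L_k(\theta)=\|\theta-e^{-t_k}r\omega\|^2+(\psi(\theta)-\psi_k)^2$ has minimum $0$, and $\mathcal L_k(0)\le2$. Its Hessian is

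$$2I+2\nabla\psi\nabla\psi^\top+2(\psi-\psi_k)\nabla^2\psi,$$

which lies between $(2-M^2r^2/4)I\succeq I$ and $3I$.

Given a data point $X_0$, take

$$g=\nabla_\theta\big\|(\theta,\psi(\theta)-\psi_k)-e^{-t_k}X_0\big\|^2 .$$

This is the denoising score matching gradient averaged over an antithetic pair $\pm Z$. It is unbiased, and its noise is Gaussian with covariance

$$4e^{-2t_k}\big(I+\nabla\psi\nabla\psi^\top\big), \tag{4}$$

whose trace is at most $5P$. So these are standard instances, with initial point $0$.

**The generated law.** Write $\hat s_k(x)=-x+c_k$. The recursion (1) becomes

$$Y_{k-1}=\sqrt{\alpha_k}\,Y_k+2\sinh(h_k)\,c_k+\sqrt{1-\alpha_k}\,Z_k .$$

Hence

$$\hat p=\mathcal N\Big(\sum_kw_kc_k,\ I\Big),\qquad w_k=(e^{h_k}+1)\big(e^{t_0-t_{k-1}}-e^{t_0-t_k}\big)>0 .$$

On an admissible grid, the first point at or beyond $t_0+1$ is at most $3$. Telescoping therefore gives

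$$\sum_kw_k\le4,\qquad\sum_{k:\,t_k\le3}w_k\ge1. \tag{5}$$

Let $\varrho=\min\{1,\|\sum_kw_kc_k-(e^{-t_0}r\omega,0)\|\}$. Two identity-covariance Gaussians whose means are at distance $x$ have TV distance $2\Phi(x/2)-1\ge\frac13\min\{1,x\}$. Thus

$$\mathrm{TV}(p_{t_0},\hat p)\ge\varrho/3. \tag{6}$$

From now on $\omega$ is uniformly random. A successful learner has $\mathbb E\varrho\le3\epsilon$.

**The information in $n$ samples.** Put $\lambda=nr^2/P$. Given $n$ data points, the posterior mean of $\sqrt P\,\omega_j$ is $\tanh(rP^{-1/2}\sum_iX_{ij})$. Given $\omega$, the argument of $\tanh$ has law $\mathcal N(\pm\lambda,\lambda)$. Therefore

$$\mathbb E\big\|\mathbb E[\omega\mid\text{data}]\big\|^2\le\min\{1,\lambda+\lambda^2\}\le2\lambda .$$

By Cauchy–Schwarz, any function $\vartheta$ of these points and the seed satisfies

$$\mathbb E\langle\omega,\vartheta\rangle\le\sup\|\vartheta\|\cdot\sqrt{2nr^2/P}. \tag{7}$$

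**Part (i).** Replacing $M$ by $\min\{M,10^{-4}/\epsilon\}$ changes only the constant in the claim. We may thus assume $10^4\epsilon\le M\le10^{-4}/\epsilon$. Choose $r=\sqrt{\epsilon/M}$, so that $100r\le1$ and $100Mr\le1$.

Let $\Pi$ be the projection onto the ball of radius $100r$. Outside this ball, (2) gives $\psi(\theta)\ge20Mr\|\theta\|$. Hence, for every $\theta$,

$$\|\theta-\Pi\theta\|\le\frac{\psi(\theta)}{20Mr}. \tag{8}$$

Suppose that $\varrho<1$. Comparing the first $P$ coordinates of the two means, and then their last coordinates, gives

$$\sum_kw_k\langle\omega,\hat\theta_k\rangle\ge\frac re-\varrho,\qquad\sum_kw_k\psi(\hat\theta_k)\le\varrho+Mr^2. \tag{9}$$

The second inequality uses $\psi_k\le Mr^2/4$ and (5). It is a sum of nonnegative terms, so no cancellation between levels is possible. Combining (8) and (9), and using $1\le1/(100Mr)$, we obtain

$$\sum_kw_k\langle\omega,\Pi\hat\theta_k\rangle\ge\frac re-\frac r{20}-\frac{6\varrho}{100Mr}. \tag{10}$$

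This also holds when $\varrho=1$: the left side is then at least $-4$ and the right side is at most $-5$.

Now take expectations. Since $\mathbb E\varrho\le3Mr^2$, the right side of (10) has mean at least $r(1/e-0.23)\ge r/8$. Applying (7) to each level separately bounds the mean of the left side by $400r\sqrt{2nr^2/P}$. This step needs no independence between levels. We conclude that $n\ge cP/r^2=cPM/\epsilon$.

**Part (ii).** Take $M=0$ and $r=100\epsilon$. Let $\vartheta$ be the projection of $\sum_kw_k\hat\theta_k$ onto the ball of radius $r$. This ball contains $e^{-t_0}r\omega$ and has diameter at most $1$, so $\|\vartheta-e^{-t_0}r\omega\|\le\varrho$. Hence $\mathbb E\langle\omega,\vartheta\rangle\ge r/e-3\epsilon\ge r/4$. Since $\vartheta$ depends on at most $Kn$ points, (7) gives $Kn\ge P/(32r^2)$. ∎

### Proof of Theorem 2

Replace $M$ by $\min\{M,1/\epsilon\}$ and use (3) with $r=0$. Put $x=\gamma\sqrt{P/b}$.

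By (4), conditionally on the previous iterate, $\hat\theta_k$ is Gaussian with covariance at least $4\gamma^2e^{-2t_k}I/b$. Anderson's inequality states that shifting a centered Gaussian cannot increase the mass of a centered ball. It follows that $\|\hat\theta_k\|\ge cx$ with probability at least $1/2$ whenever $t_k\le3$.

The last coordinate of the generated mean is $\sum_kw_k\psi(\hat\theta_k)$, and that of the target is $0$. By (5), $\varrho\ge\frac14\sum_kw_k\min\{1,\psi(\hat\theta_k)\}$. Then (2), (5) and (6) give

$$\epsilon\ge c\min\{1,Mx^2,x\}.$$

For $\epsilon$ below an absolute constant, this forces $x^2\le C\max\{\epsilon/M,\epsilon^2\}=C\epsilon/M$, which is the bound on $b$. Under the linear schedule, $n\ge\max\{1,(b-1)^2/(2\beta)\}$. ∎

**Remark 1 (One model for all accuracies).** The model (3) depends on $\epsilon$. For fixed $M\in(0,\infty)$, the proof of Theorem 1(i) also applies to the single model $-x+e^{-t}(\theta,\psi(\theta))$ with data $\mathcal N((r\omega,\psi(r\omega)),I)$. Indeed, (9) holds with $w_ke^{-t_k}$ in place of $w_k$. We used (3) because its PL constant is uniform in $t$.

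**Remark 2 (The approximation term).** The square root of $\epsilon_{\rm approx}$ in Theorem 3 is necessary. Take (3) with $M=0$ and data $\mathcal N((0,\sqrt{\epsilon_{\rm approx}}),I)$, where $\epsilon_{\rm approx}\le1$. Assumptions 1–5 hold, and every choice of parameters has TV error at least $\sqrt{\epsilon_{\rm approx}}/(3e)$. The additive $\epsilon_{\rm approx}$ in Theorem 1 of Gaur et al. (2026a) therefore needs a square root as well.

### Proof of Theorem 3

We split the error at each level into a systematic part and a fluctuation:

$$\hat s_k=s_{t_k}+\phi_k+z_k. \tag{11}$$

Here $z_1,\dots,z_K$ are independent random fields with $\mathbb Ez_k(x)=0$ for almost every $x$. The $\phi_k$ are arbitrary random fields. With $X_{t_k}$ independent of training, define

$$B=\max_k\big(\mathbb E\|\phi_k(X_{t_k})\|^2\big)^{1/2},\qquad V_q=\max_k\big(\mathbb E\|z_k(X_{t_k})\|^{2q}\big)^{1/q}.$$

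The two lemmas below are proved in Appendices A and B.

**Lemma 1 (Sampling Error).** *Under Assumption 1, use the logarithmic grid with $t_0\le1$ and $T\ge t_0+1$, and put $\ell=T+\log(K/t_0)$. For every $q\ge1$,*

$$\mathbb E\,\mathrm{TV}(p_{t_0},\hat p)\le e^{-T}\sqrt{C_1+d}+C\ell^2\Big(\frac dK+B+\sqrt{\frac{dV_1}K}+\min\Big\{V_1,\frac{V_2}{\sqrt K}\Big\}\Big)+(C\ell^2V_q)^q .$$

The usual Girsanov argument would give a term $\sqrt{V_1}$. We avoid it by conditioning the likelihood ratio on the endpoint of the path before taking absolute values.

**Lemma 2 (Bias and Fluctuation of SGD).** *Under Assumptions 2–4, run SGD independently at each level with $\gamma=1/L$. Suppose that the last $2m$ batches have size at least $b$. Put $\kappa=L/\mu$ and*

$$\mathcal E=\nu^2/b+e^{-m/\kappa}(f_{\max}+\nu^2).$$

*There is a decomposition (11) with $V_1\le\epsilon_{\rm approx}+C'\mathcal E$ and*

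$$B\le C'\Big(\sqrt{\epsilon_{\rm approx}}+\min\big\{\sqrt{\mathcal E},\ Mm^2\mathcal E+e^{-m/\kappa}\sqrt{\mathcal E}\big\}\Big). \tag{12}$$

*Under Assumption 5, there is a decomposition satisfying (12) and $V_q\le C'm^2q^3\mathcal E$ for all $q\ge1$.*

To prove the theorem, we may assume $\epsilon_{\rm approx}\le1$. Set $\epsilon'=\epsilon/(C'\ell^2)$ with $C'$ large, so that $d/K\le\epsilon'$. The first term in Lemma 1 equals $e^{-2}\epsilon$.

For (a), arrange that $e^{-m/\kappa}\le\epsilon'$ and

$$1/\mathcal E\ge m^2\min\{1+M,1/\epsilon'\}/\epsilon'. \tag{13}$$

Lemma 2 bounds both $B$ and $V_1$ by a constant times $\epsilon'+\sqrt{\epsilon_{\rm approx}}$. Lemma 1 with $q=1$, together with $\sqrt{dV_1/K}\le d/K+V_1$, gives the claim.

For (b), take $q=\lceil\log(1/\epsilon')\rceil\ge2$. Arrange that $e^{-m/\kappa}\le\epsilon'$ and

$$1/\mathcal E\ge C'm^2q^3\Big(\ell^2+\frac{\min\{M,1/\epsilon'\}}{\epsilon'}+\frac d{K\epsilon'^2}\Big). \tag{14}$$

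Then $B$ is bounded as before. Moreover, $V_1\le V_2\le V_q\le\min\{1,K\epsilon'^2/d\}$ and $(C\ell^2V_q)^q\le e^{-q}\le\epsilon'$. Lemma 1 again gives the claim.

The right sides of (13) and (14) are at most $m^2$ times a polynomial in $1/\epsilon'$. Hence some $m=\tilde O(1)$ makes the exponential part of $\mathcal E$ small enough. It then suffices to take $b$ at least $2\nu^2$ times the relevant right side.

Constant batches use $2mb$ samples. The linear schedule meets the batch requirement after $2m+\lceil b/\beta\rceil$ steps, which use $\tilde O(b^2)$ samples. ∎

## 4 Conclusion and Future Work

When noise levels are trained separately, the curvature of the score model sets the number of samples that each level needs. Under the assumptions of Gaur et al. (2026a), the exponent $4$ cannot be improved for their batch schedule, and the best exponent for any learner is $2$. Bounded curvature halves both exponents.

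Our bounds hold in expectation, and we have not optimized their dependence on $L/\mu$. The factor $d$ in the term $d/(K\epsilon^2)$ of Theorem 3(b) has no matching lower bound here. We also do not determine the optimal rate for $M\ll1$ without light tails. Finally, Theorem 1 concerns learners that return a member of the model at each level. It does not cover extrapolation outside the model, or warm starts that pass additional data from one level to the next.

## Appendix A: Bounding the Sampling Error

We prove Lemma 1. We view DDPM as a discretized Föllmer process, following Koike (2026a,b). Conditioning a path log-likelihood on its endpoint is the idea behind the pointwise evidence lower bound (Song et al., 2021).

We may assume $B\le1$, $V_1\le1$ and $K\ge2\ell$, since otherwise the claimed bound exceeds $1$. Convexity of KL divergence and Pinsker's inequality give $\mathrm{TV}(p_T,\mathcal N(0,I))\le e^{-T}\sqrt{C_1+d}$. At this cost, we start the sampler from $p_T$.

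### A.1 Change of Variables

Put $u_j=e^{-2t_{K-j}}$, $\Delta_j=u_{j+1}-u_j$, $\Gamma=u_K<1$ and $a(u)=u(1-u)$. Sums run over $0\le j<K$, and unmarked integrals over $[u_0,\Gamma]$.

On the logarithmic grid, $\eta=\int_{u_j}^{u_{j+1}}du/a(u)$ does not depend on $j$, and $2/K\le\eta\le2\ell/K\le1$. Since $|a'|\le1$, the function $\log a$ varies by at most $\eta$ on each step. Hence

$$\eta\,a(u)/e\le\Delta_j\le e\eta\,a(u)\qquad(u_j\le u\le u_{j+1}). \tag{15}$$

In particular $\Delta_{K-1}\ge ct_0/K$, and comparison with an integral gives

$$\sum_j\frac{\Delta_j}{\Gamma-u_j}\le1+\log\frac1{\Delta_{K-1}}\le C\ell. \tag{16}$$

Let $X\sim p_0$ and $\xi_u=uX+\sqrt{a(u)}\,Z_u$, where $\sqrt{a(u)}\,Z_u$ is a standard Brownian bridge on $[0,1]$. The bridge, $X$ and the training randomness are independent. Each $Z_u$ is standard Gaussian, so $\xi_u/\sqrt u\sim p_t$ for $u=e^{-2t}$. Let $\mathcal F_u$ be generated by all training randomness and by $\xi$ up to time $u$. Define

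$$v_u=\frac{\mathbb E[X\mid\xi_u]-\xi_u}{1-u},\qquad \rho_u=\frac{X-\mathbb E[X\mid\xi_u]}{1-u},\qquad H_u=\mathbb E[\rho_u\rho_u^\top\mid\xi_u]-\frac I{1-u}.$$

The standard Föllmer identities are

$$d\xi_u=v_u\,du+dW_u,\qquad dv_u=H_u\,dW_u,$$

where $W$ is an $\mathcal F$-Brownian motion. They follow from Itô's formula: the density $h(u,\cdot)$ of $\xi_u$ relative to $\mathcal N(0,uI)$ solves the backward heat equation, with $v=\nabla\log h$ and $H=\nabla^2\log h$.

Since $\rho_u=-(Z_u-\mathbb E[Z_u\mid\xi_u])/\sqrt{a(u)}$, all moments of $\rho_u$ and $H_u$ are bounded on $[u_0,\Gamma]$. Writing $|H|=(H^2)^{1/2}$, we also have

$$\mathbb E\|\rho_u\|^2\le\frac d{a(u)},\qquad\mathbb E\operatorname{tr}|H_u|\le\frac{2d}{a(u)},\qquad\mathbb E\max_j\Delta_j\|\rho_{u_j}\|^2\le C\eta d\ell. \tag{17}$$

For the last bound, Cauchy–Schwarz and Jensen give $\mathbb E\exp(a(u)\|\rho_u\|^2/16)\le\mathbb Ee^{\|Z_u\|^2/4}=2^{d/2}$. The expected maximum of $K$ variables $a(u_j)\|\rho_{u_j}\|^2$ is thus at most $C(d+\log K)$, and we apply (15).

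By Tweedie's formula, $v_u=u^{-1/2}(s_t(x)+x)$ at $x=\xi_u/\sqrt u$. Substituting in (1) shows that $\sqrt{u_j}\,Y_{K-j}$ is exactly the Euler scheme for $\xi$, with $\hat s$ in place of $s$.

For $u\in[u_j,u_{j+1})$ and $x_j=\xi_{u_j}/\sqrt{u_j}$, define

$$\zeta_u=\zeta_j=\frac{z_{K-j}(x_j)}{\sqrt{u_j}},\qquad\bar\phi_u=\frac{\phi_{K-j}(x_j)}{\sqrt{u_j}},\qquad\delta_u^0=v_u-v_{u_j},\qquad\delta=\delta^0-\bar\phi .$$

Put $A_j=\Delta_j\|\zeta_j\|^2$. By (15),

$$\|A_j\|_{L^q}\le e\eta V_q,\qquad\mathcal V:=\sum_j\mathbb EA_j\le C\ell V_1,\qquad\mathbb E\int\|\bar\phi\|^2\le C\ell B^2. \tag{18}$$

Both the true drift and the Euler drift are square integrable along every continuous path on $[u_0,\Gamma]$. The two path laws are therefore equivalent (Liptser and Shiryaev, 2001, Chapter 7). The density of the interpolated sampler relative to $\xi$ is

$$\mathcal R=\exp\Big(\int\langle\zeta-\delta,dW\rangle-\frac12\int\|\zeta-\delta\|^2\Big).$$

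Let $\mathcal G$ be generated by the training randomness and $\xi_\Gamma$, and define $\mathsf N(F)=\mathbb E\big(\mathbb E[F\mid\mathcal G]\big)_+$. This functional is monotone, subadditive and at most $\mathbb E|F|$. The density ratio of the endpoint laws is $\mathbb E[\mathcal R\mid\mathcal G]$, so their expected TV distance equals $\mathsf N(1-\mathcal R)$.

### A.2 Linearizing the Density

Define

$$U_u=\exp\Big(\int_{u_0}^u\langle\zeta,dW\rangle-\frac12\int_{u_0}^u\|\zeta\|^2\Big),\qquad\Lambda=\int\langle\delta,dW\rangle+\frac12\int\|\delta\|^2,\qquad\mathcal J=\int\langle\delta,\zeta\rangle .$$

Then $\mathcal R=U_\Gamma e^{\mathcal J-\Lambda}$. Let $\tau$ be the first time at which $U$ reaches $2$, with $\tau=\infty$ if it never does. Put $\bar U=U_{\tau\wedge\Gamma}$ and $\pi=\mathbb P(\tau\le\Gamma)$. We have

$$1-\mathcal R\le(1-\bar U)+\Lambda+|\bar U-1|\,|\Lambda|+2|\mathcal J|+2\cdot\mathbf 1_{\{\tau\le\Gamma\}} .$$

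If $\tau>\Gamma$, this follows from $e^x\ge1+x$. Otherwise $\bar U=2$, and the right side is at least $1$.

Put $\mathcal D=\mathbb E\int\|\delta\|^2$. We have $|\bar U-1|\le1$, and Itô's isometry gives $\mathbb E(\bar U-1)^2\le4\mathcal V$. By Cauchy–Schwarz,

$$\mathsf N(1-\mathcal R)\le\mathsf N(\Lambda)+\mathsf N(1-\bar U)+4\sqrt{\mathcal V\mathcal D}+\mathcal D/2+2\pi. \tag{19}$$

### A.3 Discretization and Bias

We first bound $\mathcal D_0=\mathbb E\int\|\delta^0\|^2$, by the method of Benton et al. (2024). Let $F(u)=\mathbb E\|v_u\|^2-\mathbb E\|X\|^2$, so that $F'=\mathbb E\|H_u\|_F^2$. Orthogonality of $v_u$ and $\rho_u$ gives $F(u)=d\cdot u/(1-u)-\mathbb E\|\rho_u\|^2$, and hence $|F|\le d/a$. By (15) and integration by parts,

$$\mathcal D_0=\sum_j\int_{u_j}^{u_{j+1}}(u_{j+1}-u)F'(u)\,du\le e\eta\int aF'\le e\eta\,(2d+dK\eta)\le\frac{Cd\ell^2}K. \tag{20}$$

With (18), this gives

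$$\mathcal D\le Cd\ell^2/K+C\ell B^2. \tag{21}$$

Next, put

$$y_u=\frac{\xi_\Gamma-\xi_u}{\Gamma-u}-v_u,\qquad Q_u=H_u+\frac I{\Gamma-u}.$$

Given $X$ and $\mathcal F_u$, the vector $y_u-\rho_u$ is centered Gaussian with covariance $(\frac1{\Gamma-u}-\frac1{1-u})I$. Thus $\mathbb E[y_uy_u^\top\mid\mathcal F_u]=Q_u$.

Given $\xi_\Gamma$, the process $\xi$ on $[0,\Gamma]$ is a Brownian bridge. So $d\tilde W=dW-y\,du$ defines a Brownian motion for the filtration $\mathcal F_u\vee\sigma(\xi_\Gamma)$, and

$$dv=Hy\,du+H\,d\tilde W,\qquad dy=-Hy\,du-Q\,d\tilde W .$$

Let $\Lambda^0$ be $\Lambda$ with $\delta^0$ in place of $\delta$. Then

$$\mathbb E[\Lambda^0\mid\mathcal G]=\int\mathbb E[\Xi_u\mid\mathcal G]\,du,\qquad\Xi=\langle\delta^0,y\rangle+\tfrac12\|\delta^0\|^2 .$$

The process $\Xi$ vanishes at the start of each step. By Itô's formula, its drift within a step is

$$y^\top Hy-\operatorname{tr}(HQ)+\tfrac12\|H\|_F^2 .$$

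Its stochastic integral terms are true martingales before $\Gamma$, by the moment bounds above. By (17), the drift has expected absolute value at most

$$2\,\mathbb E\operatorname{tr}(|H|Q)+\tfrac12F'(u)\le\tfrac52F'(u)+\frac{4d}{a(u)(\Gamma-u)} .$$

We integrate twice within each step and use $\frac{u_{j+1}-u}{\Gamma-u}\le\frac{\Delta_j}{\Gamma-u_j}$. By (16) and (20),

$$\mathsf N(\Lambda^0)\le\tfrac52\mathcal D_0+4d\eta\sum_j\frac{\Delta_j}{\Gamma-u_j}\le\frac{Cd\ell^2}K .$$

Finally, $\Lambda\le\Lambda^0-\int\langle\bar\phi,dW\rangle+\frac12\int\|\delta\|^2$. Using (18), (21) and $B\le1$, we get

$$\mathsf N(\Lambda)\le Cd\ell^2/K+C\ell B. \tag{22}$$

### A.4 Fluctuations

Put $\tilde U_u=U_u\mathbf 1_{\{u<\tau\}}$. Then

$$\bar U-1=\sum_j\tilde U_{u_j}\langle\zeta_j,W_{u_{j+1}}-W_{u_j}\rangle+\sum_j\chi_j,\qquad\chi_j=\int_{u_j}^{u_{j+1}}(\tilde U_u-\tilde U_{u_j})\langle\zeta_j,dW_u\rangle .$$

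Write

$$W_{u_{j+1}}-W_{u_j}=\big(\xi_{u_{j+1}}-\xi_{u_j}-\Delta_jv_{u_j}\big)-\int_{u_j}^{u_{j+1}}\delta^0 .$$

Given $\mathcal F_{u_j}$ and $\xi_\Gamma$, the bracket has mean $\Delta_jy_{u_j}$. Consequently,

$$\mathsf N(1-\bar U)\le\mathbb E\Big|\sum_j\Delta_j\tilde U_{u_j}\langle\zeta_j,y_{u_j}\rangle\Big|+2\sqrt{\mathcal V\mathcal D_0}+\mathbb E\Big|\sum_j\chi_j\Big|. \tag{23}$$

For the first term, condition on $X$ and the whole path $\xi$. The $\zeta_j$ are then independent and centered, and $\tilde U_{u_j}\le2$ depends only on $\zeta_0,\dots,\zeta_{j-1}$. The summands are therefore conditionally orthogonal. We split $y=\rho+(y-\rho)$ and apply Cauchy–Schwarz to each part. By (16)–(18), the first term is at most

$$2\Big(\mathcal V\,\mathbb E\max_j\Delta_j\|\rho_{u_j}\|^2\Big)^{1/2}+2\Big(\sum_j\frac{\Delta_j\,\mathbb EA_j}{\Gamma-u_j}\Big)^{1/2}\le C\ell^{3/2}\sqrt{\frac{dV_1}K}. \tag{24}$$

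For the last term of (23), let $\pi_j=\mathbb P(u_j<\tau\le u_{j+1}\mid\mathcal F_{u_j})$, so that $\sum_j\mathbb E\pi_j=\pi$. Since $\tilde U_u=U_{u\wedge\tau}-2\cdot\mathbf 1_{\{\tau\le u\}}$, Itô's isometry gives

$$\mathbb E[\chi_j^2\mid\mathcal F_{u_j}]\le8A_j(A_j+\pi_j)\le12(A_j^2+\pi_j^2).$$

Martingale differences satisfy $\mathbb E|\sum_j\chi_j|\le C\,\mathbb E(\sum_j\mathbb E[\chi_j^2\mid\mathcal F_{u_j}])^{1/2}$ (Burkholder and Gundy, 1970). With (18), this yields

$$\mathbb E\Big|\sum_j\chi_j\Big|\le C\,\mathbb E\Big(\sum_jA_j^2\Big)^{1/2}+C\pi\le C\ell\min\Big\{V_1,\frac{V_2}{\sqrt K}\Big\}+C\pi. \tag{25}$$

It remains to bound $\pi$. If $U$ reaches $2$, then the martingale $\int_{u_0}^u\langle\zeta,dW\rangle$ reaches $\log2$. Its total quadratic variation is $\sum_jA_j$. The exponential martingale inequality, Markov's inequality and (18) give

$$\pi\le e^{-5\ell(\log2)^2/2}+\mathbb P\Big(\sum_jA_j>\frac1{5\ell}\Big)\le\frac1K+(C\ell^2V_q)^q. \tag{26}$$

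Since $V_1\le1$, both $\sqrt{\mathcal V\mathcal D}$ and $\sqrt{\mathcal V\mathcal D_0}$ are at most $C\ell^{3/2}\sqrt{dV_1/K}+C\ell B$. Substituting (21)–(26) into (19) proves Lemma 1. ∎

## Appendix B: Bounding the Bias and Fluctuation of SGD

We prove Lemma 2. Fix a level and drop its index. Write $S(\theta)=s_\theta-s_t\in L^2(p_t)$, so that $\mathcal L=\|S\|^2$, and put $a=\sqrt{\mathcal L^*}$. Let $\theta_R$ be the last iterate, $i_0=R-m$, $f_i=\mathcal L(\theta_i)-\mathcal L^*$ and $e_i=g_i-\nabla\mathcal L(\theta_i)$.

### B.1 Moments

Smoothness and the PL condition give the pathwise inequality

$$f_{i+1}\le f_i-\frac{\|\nabla\mathcal L(\theta_i)\|^2}{2L}+\frac{\|e_i\|^2}{2L}\le\Big(1-\frac1\kappa\Big)f_i+\frac{\|e_i\|^2}{2L}. \tag{27}$$

Thus $\mathbb Ef_i\le f_{\max}+\nu^2/(2\mu)$ for all $i$. Applying (27) over the final batches gives

$$\mathbb Ef_i\le C'\mathcal E\qquad(i_0\le i\le R). \tag{28}$$

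Under Assumption 5, the Marcinkiewicz–Zygmund inequality gives $\|e_i\|_{L^{2q}}^2\le Cq^2\nu^2/b_i$. Using Minkowski's inequality in (27), and then $\|\nabla\mathcal L(\theta_i)\|^2\le2Lf_i$, we obtain

$$\|f_i\|_{L^q}\le C'q^2\mathcal E\quad(i_0\le i\le R),\qquad\|\theta_R-\theta_{i_0}\|_{L^{2q}}\le C'mq\sqrt{\mathcal E}. \tag{29}$$

### B.2 Conditional Bias

Let $\mathbb E'$ denote expectation given $\theta_{i_0}$. For $M<\infty$, we claim that

$$\|\mathbb E'S(\theta_R)\|\le C'\Big(a+Mm^2\big(f_{i_0}+\nu^2/b\big)+e^{-m/\kappa}\sqrt{f_{i_0}}\Big). \tag{30}$$

Let $\theta^*$ be a minimizer nearest to $\theta_{i_0}$, and put $x_i=\theta_i-\theta^*$. The PL condition implies quadratic growth (Karimi et al., 2016), so $\|x_{i_0}\|^2\le C'f_{i_0}$. By (27), $\mathbb E'f_i\le f_{i_0}+\nu^2/(2\mu b)$ for $i\ge i_0$. Summing the $m$ increments gives

$$\rho^2:=\max_{i_0\le i\le R}\mathbb E'\|x_i\|^2\le C'm^2\big(f_{i_0}+\nu^2/b\big).$$

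It therefore suffices to bound the left side of (30) by $C'(a+M\rho^2+e^{-m/\kappa}\|x_{i_0}\|)$.

Smoothness gives $\|S(\theta^*+x)\|\le a+\sqrt{L/2}\,\|x\|$. If $M\rho\ge1$, then $\rho\le M\rho^2$ and we are done. Assume from now on that $M\rho<1$.

Put $J=DS(\theta^*)$ and

$$H=\nabla^2\mathcal L(\theta^*)=2J^*J+2\langle D^2S(\theta^*),S(\theta^*)\rangle .$$

Then $0\preceq H\preceq LI$, and

$$\|Jx\|\le\|H^{1/2}x\|+\sqrt{Ma}\,\|x\|. \tag{31}$$

Every nonzero eigenvalue $\lambda$ of $H$ is at least $\mu$ (compare Rebjock and Boumal, 2024). Indeed, expanding the PL inequality at $\theta^*$ along an eigenvector gives $\lambda^2\ge\mu\lambda$.

Since $J^*S(\theta^*)=0$, for $\theta=\theta^*+x$ we have

$$\nabla\mathcal L(\theta)-Hx=2(DS(\theta)-J)^*S(\theta)+2J^*\big(S(\theta)-S(\theta^*)-Jx\big)-2\langle D^2S(\theta^*)[x,\cdot],S(\theta^*)\rangle .$$

Assumption 4 and (31) therefore give, for $i_0\le i\le R$,

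$$\mathbb E'\|\nabla\mathcal L(\theta_i)-Hx_i\|\le4aM\rho+(C'+\sqrt{Ma})M\rho^2\le C'(a+M\rho^2).$$

The last step uses $M\rho<1$ and $\sqrt{Ma}\,\rho\le a+M\rho^2$.

Let $\bar x_i=\mathbb E'x_i$. The gradient noise has mean zero, and $I-H/L$ contracts the range of $H$ by the factor $1-1/\kappa$. Hence

$$\|H^{1/2}\bar x_{i+1}\|\le(1-1/\kappa)\|H^{1/2}\bar x_i\|+C'(a+M\rho^2).$$

Iterating gives $\|H^{1/2}\bar x_R\|\le C'(e^{-m/\kappa}\|x_{i_0}\|+a+M\rho^2)$. By Taylor's theorem,

$$\|\mathbb E'S(\theta_R)\|\le a+\|J\bar x_R\|+M\rho^2/2 .$$

Together with (31) and $\|\bar x_R\|\le\rho$, this proves (30).

### B.3 The Two Decompositions

Without Assumption 5, take $\phi=\mathbb ES(\theta_R)$ and $z=S(\theta_R)-\phi$. By (28),

$$\|\phi\|^2+\mathbb E\|z\|^2=\mathbb E\mathcal L(\theta_R)\le\epsilon_{\rm approx}+C'\mathcal E .$$

This gives the bound on $V_1$ and the first alternative in (12). Taking expectations in (30) gives the second.

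Under Assumption 5, take $\phi=\mathbb E'S(\theta_R)$ and $z=S(\theta_R)-\phi$. The first alternative in (12) follows from $\mathbb E\|\phi\|^2\le\mathbb E\mathcal L(\theta_R)$. The second follows by taking $L^2$ norms in (30) and using (29). Finally, $z$ is the conditionally centered version of $s_{\theta_R}-s_{\theta_{i_0}}$. By Jensen's inequality, Assumption 5 and (29),

$$\big(\mathbb E\|z(X_t)\|^{2q}\big)^{1/(2q)}\le2G\sqrt{2q}\,\|\theta_R-\theta_{i_0}\|_{L^{2q}}\le C'mq^{3/2}\sqrt{\mathcal E}.$$

In both cases $z$ is centered and depends only on the run at its own level, so the fields $z_k$ are independent. This proves Lemma 2. ∎
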